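# The Weakest Stable Constraint Qualifications: Converse Theorems for Quasinormality and Pseudonormality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-dimensional problems with continuously differentiable equality and inequality constraints and an abstract set constraint $x\in X$. We call a constraint qualification stable if it survives the addition of variables and of constraints that enter no abnormal multiplier. For arbitrary closed $X$, we identify the weakest stable qualification that persists at nearby feasible points. For $X=\Re^n$, we show that the weakest one that also survives deletion of constraints is exactly quasinormality. Requiring in addition invariance under aggregation of constraints gives exactly pseudonormality, while invariance under right-hand side shifts gives exactly the constant positive linear dependence condition. For regular $X$, we show that quasinormality is necessary and sufficient for exact penalization to survive deletion of constraints and regular liftings of $X$. Finally, if stability alone is required, membership in the weakest qualification is undecidable, even for polynomial constraints.

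## 1. INTRODUCTION

We study the minimization of a function $f$ over a set

$$C=\{x\in X\mid c_j(x)=0,\ j\in E,\quad c_j(x)\le 0,\ j\in I\},\tag{1.1}$$

where $X\subset\Re^n$ is closed, $E$ and $I$ are finite, and $f$ and the $c_j$ are smooth (continuously differentiable). A *system* consists of $X$, the constraints, and a reference point $x^*\in C$. A *subsystem* keeps $X$, $x^*$, and the constraints in some $J\subset E\cup I$. Its feasible set is denoted by $C_J$.

We write $T_X(x)$ for the tangent cone, $T_X(x)^*$ for its polar, and $N_X(x)$ for the limiting normal cone. The set $X$ is *regular* at $x$ if $N_X(x)=T_X(x)^*$. A vector $\nu$ is *admissible* at $x\in C$ if $\nu_j\ge0$ and $\nu_jc_j(x)=0$ for all $j\in I$. Let

$$G_\nu=\sum_j\nu_jc_j,\qquad K(x)=T_X(x)^*+\{\nabla G_\nu(x)\mid \nu\text{ admissible at }x\}.$$

The system *admits Lagrange multipliers* at $x$ if $-\nabla f(x)\in K(x)$ for every smooth $f$ that has a local minimum over $C$ at $x$. We always have $K(x)\subset T_C(x)^*$, and multipliers are admitted exactly when

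$$K(x)=T_C(x)^*\tag{1.2}$$

(Guignard [Gui69], Gould and Tolle [GoT71]; see [OzB04], Prop. 3). The point $x$ is *quasiregular* if $T_C(x)=T_X(x)\cap V(x)$, where $V(x)$ is the cone obtained by linearizing the equalities and the active inequalities.

A vector $\nu$ that is admissible at $x^*$ is *abnormal* if $-\nabla G_\nu(x^*)\in T_X(x^*)^*$. Let $X$ be regular at $x^*$. Then $x^*$ is *quasinormal* if there is no abnormal $\nu\neq0$ for which some sequence $\{x^l\}\subset X$ satisfies

$$x^l\to x^*,\qquad \nu_jc_j(x^l)>0\quad\text{for all }l\text{ and all }j\text{ with }\nu_j\ne0.\tag{1.3}$$

It is *pseudonormal* if, for each abnormal $\nu$, we have $G_\nu\le0$ on $X$ near $x^*$. For $X=\Re^n$, the *constant positive linear dependence* condition (CPLD) of Qi and Wei [QiW00] requires that the gradients in the support of each abnormal $\nu\ne0$ remain linearly dependent near $x^*$.

Quasinormality is due to Hestenes [Hes75]. Bertsekas and Ozdaglar [BeO02] extended it to abstract sets, introduced pseudonormality, and proposed these conditions as the link between constraint qualifications, multipliers, and exact penalties. In [OzB04], which is our starting point, Ozdaglar and Bertsekas proved that quasinormality persists at nearby feasible points. They also proved that, for regular $X$, it implies quasiregularity and regularity of $C$. CPLD implies quasinormality [AMS05], and quasinormality implies a local error bound ([MiT11], [YeZ13]). Many further conditions have been proposed (e.g., [AHSS12], [BYZ19], [BCH22]). Some are known to be the weakest ones for a particular algorithmic purpose ([AMRS16], [AHPS25]).

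We ask whether quasinormality and pseudonormality are forced by the multiplier rule itself. For a single system they are not, since (1.2) is weaker. However, a useful qualification should survive routine changes of the model, and we will show that this requirement determines the answer.

By a *constraint qualification* we mean any class of systems, in arbitrary dimensions, each of which admits Lagrange multipliers at its reference point. A larger class is a *weaker* qualification. An *extension* of a system replaces $X$ by $X\times\Re^q$, with $q\ge0$, replaces $x^*$ by $(x^*,0)$, and adds finitely many smooth constraints that are satisfied at $(x^*,0)$. The extension is *normal* if every abnormal vector of the enlarged system vanishes on the new constraints. Thus the new constraints satisfy the Mangasarian-Fromovitz condition relative to the old ones. We say that a qualification is:

- *stable* if it contains all normal extensions of its members;
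- *open* if each member remains a member when its reference point is moved to any sufficiently close feasible point;
- *hereditary* if it contains all subsystems of its members.

These properties are preserved by unions, so each combination of them has a weakest qualification. Sections 2 and 3 establish the following identifications. Aggregation and shifts are defined in Section 3.

| Setting | Requirements | Weakest qualification |
|---|---|---|
| $X$ closed | stable, open | $C$ is regular and multipliers are admitted at all feasible points near $x^*$ |
| $X=\Re^n$ | stable, open, hereditary | quasinormality |
| $X=\Re^n$ | these three, and aggregation | pseudonormality |
| $X=\Re^n$ | these three, and shifts | CPLD |

In particular, for $X=\Re^n$, any qualification that goes beyond Hestenes' condition must give up stability, openness, or heredity. The second row does not extend as it stands to $X\ne\Re^n$. In Section 4 we prove a converse for all regular $X$, with exact penalties in place of multipliers. In Section 5 we show that stability alone leads to an undecidable condition. The implications from the three named conditions to the existence of multipliers are known. To our knowledge, their maximality in the above sense is new.

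Regarding notation, a prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and a dot denotes the derivative of a function of one variable. In proofs we take $x^*=0$.

## 2. STABILITY, OPENNESS, AND QUASIREGULARITY

In this section $X$ is an arbitrary closed set. We will test a system by coupling it to a curve. The following lemma is a version of the special curve lemma of [KrM97].

**Lemma 1:** Let $\{z^l\}$ and $\{e^l\}$ be sequences in a Euclidean space, with $z^l\to0$. After passing to a subsequence, there are scalars $t_l\to0$ and $\gamma_l>0$, and a $C^\infty$ curve $\chi$ with $\chi(0)=\dot\chi(0)=0$, such that

$$\chi(t)=z^l+\gamma_l(t-t_l)^2e^l\qquad\text{for }t\text{ near }t_l.$$

**Proof:** Let $t_l=2^{-l}$. Fix $C^\infty$ functions $\beta_l$ that equal 1 near $t_l$ and have disjoint compact supports in $(0,1)$. Choose the subsequence, and then the $\gamma_l$, so that $\beta_l(t)\big(z^l+\gamma_l(t-t_l)^2e^l\big)$ has $C^l$ norm at most $2^{-l}$. Let $\chi$ be the sum of these functions. **Q.E.D.**

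For $d\ne0$, a *cone around* $d$ is a polyhedral cone $\Gamma=\{v\mid a_i'v\le0,\ i=1,\dots,m\}$ with $a_i'd<0$ for all $i$. It can be chosen to lie within an arbitrarily small angle of $d$.

**Lemma 2:** Let $0\ne d\in K(0)^*$, let $\Gamma$ be a cone around $d$, and let $\chi$ be a smooth curve with $\chi(0)=\dot\chi(0)=0$. Adding the constraints $x\in\Gamma$ is a normal extension. So is adding a variable $t$ and the constraints $x-\chi(t)\in\Gamma$.

**Proof:** If an abnormal vector has components $\mu_i\ge0$ on the new constraints, then $-\sum_i\mu_ia_i\in K(0)$. Hence $\sum_i\mu_ia_i'd\ge0$, which forces $\mu=0$. **Q.E.D.**

**Proposition 1:** Every stable constraint qualification implies quasiregularity.

**Proof:** The inclusion $T_C(0)\subset T_X(0)\cap V(0)$ always holds. Suppose that, for some member of the qualification, there is a vector $d\in T_X(0)\cap V(0)$ outside $T_C(0)$. Then $0\ne d\in K(0)^*$. Add the constraints $x\in\Gamma$, where $\Gamma$ is a cone around $d$ with $\Gamma\cap T_C(0)=\{0\}$. By Lemma 2, the enlarged system admits multipliers. The origin is an isolated feasible point of this system, so by (1.2) its cone $K(0)$ equals $\Re^n$. This is impossible, because $d$ lies in the polar of that cone. **Q.E.D.**

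Let $\mathcal R$ be the class of systems for which

$$N_C(x)\subset K(x)\qquad\text{for all }x\in C\text{ near }x^*.\tag{2.1}$$

Since $K(x)\subset T_C(x)^*\subset N_C(x)$, this says that $C$ is regular and multipliers are admitted at all these points.

**Proposition 2:** The class $\mathcal R$ is the weakest stable and open constraint qualification.

**Proof:** Clearly $\mathcal R$ is an open qualification. Consider a normal extension of one of its members, with feasible set $\tilde C$. Since $N_C(0)=K(0)$, normality implies that no nonzero admissible vector for the new constraints produces a gradient combination in $-N_C(0)\times\{0\}$. By closedness of the normal cone mapping, the corresponding statement holds at all nearby points $(x,s)\in\tilde C$. Theorem 6.14 of [RoW98] then shows that every element of $N_{\tilde C}(x,s)$ is the sum of an element of $N_C(x)\times\{0\}$ and an admissible combination of the new gradients. Thus (2.1) holds for the extension, and $\mathcal R$ is stable.

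Now consider a member of any stable and open qualification. By openness, it suffices to prove that $N_C(0)\subset K(0)$. Suppose that $w\in N_C(0)\setminus K(0)$. By (1.2), $K(0)$ is a closed convex cone, so there is a $d\in K(0)^*$ with $w'd>0$. Choose $z^l\in C$ and $w^l\in T_C(z^l)^*$ with $z^l\to0$ and $w^l\to w$. For a sufficiently narrow cone $\Gamma$ around $d$, there is an $\alpha>0$ such that, for all large $l$,

$$(w^l)'v\ge\alpha\|v\|,\qquad\forall\ v\in\Gamma.\tag{2.2}$$

Apply Lemma 1 with $e^l=d$, and add a variable $t$ and the constraints $x-\chi(t)\in\Gamma$. By Lemma 2, the enlarged system belongs to the qualification. The points $(z^l,t_l)$ are feasible and converge to the origin. By openness, multipliers are admitted at these points for large $l$.

Fix such an $l$, and let $(x,t)$ be feasible and close to $(z^l,t_l)$. Then $x\in C$, and

$$x-z^l=v+\gamma_l(t-t_l)^2d\quad\text{for some }v\in\Gamma.\tag{2.3}$$

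In particular, $x-z^l\in\Gamma$. Since $w^l\in T_C(z^l)^*$, we have $(w^l)'(x-z^l)\le o(\|x-z^l\|)$. Together with (2.2), this gives $x=z^l$. Taking the inner product of (2.3) with $w^l$ then gives $t=t_l$.

Hence $(z^l,t_l)$ is an isolated feasible point, and a local minimum of the cost $f=t$. At this point all constraint gradients have zero $t$-component, and so do all normals to $X\times\Re$. Therefore no multiplier exists, a contradiction. **Q.E.D.**

Let $P(x)$ be the Euclidean norm of the *violation vector*, whose components are $c_j(x)$ for $j\in E$ and $\max\{c_j(x),0\}$ for $j\in I$. A system has an *error bound* if $\operatorname{dist}(x,C)\le\kappa P(x)$ for some $\kappa$ and all $x\in X$ near $x^*$. For $X=\Re^n$, an error bound implies (2.1) (see [HeO05]). The converse is false.

**Example 1:** In $\Re^2$, consider the constraints

$$x_2\le x_1^2,\qquad -x_2\le x_1^2,\qquad x_1^2x_2\le0,$$

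so that $C=\{x\mid -x_1^2\le x_2\le0\}$. At a nonzero feasible point at most one constraint is active, and its gradient is nonzero. Both $N_C(0)$ and $K(0)$ equal the vertical axis. Thus (2.1) holds. However, at $(t,t^2)$ the violation is $t^4$, while the distance to $C$ is $t^2$.

## 3. HEREDITY, QUASINORMALITY, AND PSEUDONORMALITY

Except in Example 2, all systems in this section have $X=\Re^n$. Abnormal vectors are then linear relations among the active gradients at $x^*$. A *circuit* is a nonzero abnormal vector whose support is minimal among the supports of all nonzero linear relations. Every abnormal vector is a sum of circuits whose nonzero components have the same signs as its own [Roc69]. It follows that quasinormality, pseudonormality, and CPLD need only be checked on circuits.

We associate coordinates with a circuit $\nu$, in the manner of the constant rank arguments of [AMS05]. Label its support $J=\{0,\dots,k\}$, and put $q_j=\nu_jc_j$. The vectors $\nabla q_j(0)$ sum to zero, and any $k$ of them are independent. Let $U$ be the orthogonal complement of their span, and let $\pi$ be the orthogonal projection on $U$. The map

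$$x\mapsto(u,v)=\big(\pi x,\ q_1(x),\dots,q_k(x)\big)$$

is a diffeomorphism from a neighborhood $\Omega$ of the origin onto the product of a ball and a cube. Write $q_0=Q(u,v)$. Since $\partial Q/\partial v_j=-1$ at the origin, we may shrink $\Omega$ so that

$$v\le\bar v\quad\Longrightarrow\quad Q(u,v)\ge Q(u,\bar v).\tag{3.1}$$

**Lemma 3:** Let $y\in\Omega$ satisfy $q_j(y)>0$ for all $j\in J$. Then no $x\in C_J\cap\Omega$ satisfies $\pi x=\pi y$.

**Proof:** Such an $x$ would have $q_j(x)\le0<q_j(y)$ for all $j\in J$. The inequalities for $j\ge1$, together with (3.1), give $q_0(x)\ge q_0(y)$. This contradicts the inequality for $j=0$. **Q.E.D.**

The next proposition shows that the conclusion of [OzB04], when imposed on all subsystems, is equivalent to its hypothesis.

**Proposition 3:** Let $X=\Re^n$. Then $x^*$ is quasinormal if and only if, for every $J\subset E\cup I$, the set $C_J$ is regular at $x^*$ and $x^*$ is quasiregular for the subsystem $J$.

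**Proof:** Subsystems of a quasinormal system are quasinormal. The "only if" part therefore follows from Prop. 2 of [OzB04] and the remark after its proof.

Conversely, suppose that (1.3) holds for a circuit with support $J$. Let $u^l=\pi x^l$, and let $y^l$ minimize

$$\|\pi x-u^l\|+\tfrac12\|x\|$$

over $x\in C_J$. Comparison with $x=0$ gives $\|y^l\|\le2\|u^l\|$, so $y^l\to0$. By Lemma 3, $\pi y^l\ne u^l$ for large $l$. The first term is therefore smooth near $y^l$, and its gradient there is a unit vector $e^l\in U$. The optimality condition provides $w^l\in N_{C_J}(y^l)$ with $\|w^l+e^l\|\le1/2$.

A limit point $w$ of $\{w^l\}$ belongs to $N_{C_J}(0)$ and satisfies $\|\pi w\|\ge1/2$. On the other hand, regularity and quasiregularity of the subsystem $J$ imply, by Farkas' lemma, that $N_{C_J}(0)\subset U^\perp$. This is a contradiction. **Q.E.D.**

We can now prove the main result.

**Proposition 4:** Consider systems with $X=\Re^n$.

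(a) Quasinormality is the weakest stable, open, and hereditary constraint qualification.

(b) If a qualification is stable and hereditary, but not necessarily open, then each of its members with real analytic constraints is quasinormal.

**Proof:** (a) Quasinormality is a qualification and is open, by Prop. 2 and Lemma 2 of [OzB04]. It is evidently hereditary. It is stable because the abnormal vectors of a normal extension are those of the original system, padded with zeros.

Conversely, take a member of any qualification with the three properties. All its subsystems are members. They are quasiregular by Prop. 1 and have regular feasible sets by Prop. 2. (The extensions used in those proofs preserve the condition $X=\Re^n$.) Now apply Prop. 3.

(b) Suppose that (1.3) holds for a circuit with support $J$. The origin lies in the closure of the semianalytic set $\{x\mid q_j(x)>0,\ j\in J\}$. By the curve selection lemma [Loj65], there is a curve $\xi$, analytic near 0, with $\xi(0)=0$ and with $\xi(t)$ in this set for small $t>0$. Extend its germ smoothly to $\Re$.

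Pass to the subsystem $J$, and add a variable $t$ and the equations $\pi x=\pi\xi(t^2)$, written in a basis of $U$. At the origin, the new gradients form a basis of $U\times\{0\}$, while the old ones lie in $U^\perp\times\{0\}$. Hence the extension is normal. By Lemma 3, all its feasible points near the origin have $t=0$. The cost $f=t$ thus has a local minimum at the origin and no multiplier, a contradiction. **Q.E.D.**

We next consider two further operations. A qualification is *closed under aggregation* if membership is preserved by appending any inequality $G_\nu\le0$ with $\nu_j\ge0$ for $j\in I$. Such an inequality does not change $C$. A qualification is *closed under shifts* if, for each member and all $y$ sufficiently close to $x^*$, it contains the system with constraint functions $c_j(\cdot)-c_j(y)+c_j(x^*)$ and reference point $y$.

**Proposition 5:** Among the stable, open, and hereditary qualifications for systems with $X=\Re^n$:

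(a) Pseudonormality is the weakest one that is closed under aggregation.

(b) CPLD is the weakest one that is closed under shifts.

**Proof:** Both conditions imply quasinormality, so they are qualifications. They are hereditary and stable for the reasons given in Prop. 4(a).

We use the following observation. Let $y$ be close enough to 0. Let $\nu\neq0$ be supported on constraints that are active at 0, with $\nu_j\ge0$ on $I$ and $\nabla G_\nu(y)=0$. Then the support of $\nu$ contains the support of a circuit $\bar\nu$ at 0. Indeed, if this failed along a sequence $y\to0$, we could fix the support, normalize $\nu$, and pass to a limit.

(a) The inequality $G_\nu\le0$ is active at 0 only if $\nu$ is admissible. Hence any abnormal combination of the constraints of the enlarged system is also an abnormal combination of the original constraints. This proves closure under aggregation.

To prove openness, choose an open neighborhood of 0 on which $G_{\bar\nu}\le0$ for all circuits $\bar\nu$ at 0. This is possible because there are finitely many circuits up to positive scaling. Let $\nu$ be a circuit at a nearby feasible point $y$, and take $\bar\nu$ from the observation. Then $G_{\bar\nu}(y)=0$, so $y$ is a local maximum of $G_{\bar\nu}$, and $\nabla G_{\bar\nu}(y)=0$. By minimality of its support, $\nu$ is a multiple of $\bar\nu$. It is therefore itself a circuit at 0, and $G_\nu\le0$ near $y$.

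Conversely, take a member of a qualification with the four properties, and let $\nu$ be abnormal. Append $G_\nu\le0$ and delete all other constraints. By Prop. 4(a), the resulting system is quasinormal. Since $\nabla G_\nu(0)=0$, this means that $G_\nu\le0$ near 0.

(b) Assume CPLD. Let $\nu$ be a circuit at a nearby point $y$, either for the shifted system or, if $y$ is feasible, for the original one. The gradients in the support of $\bar\nu$ are dependent throughout a neighborhood of 0. By minimality, $\nu$ and $\bar\nu$ have the same support, so CPLD holds at $y$. Thus CPLD is open and closed under shifts.

Conversely, suppose that a member of a qualification with the four properties violates CPLD. Then the gradients in the support $J$ of some circuit are independent at points $x^l\to0$. In the coordinates of the circuit, $x^l=(u^l,v^l)$ and $e^l=\nabla_uQ(u^l,v^l)\ne0$. Apply Lemma 1 in $U$ to $\{u^l\}$ and $\{e^l\}$. Pass to the subsystem $J$, and add the equations $\pi x=\chi(t)$. As in Prop. 4(b), this is a normal extension. Now shift it to $(x^l,t_l)$, with $l$ large.

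A nearby feasible point $(x,t)$ of the shifted system satisfies $\pi x=\chi(t)$ and $q_j(x)\le q_j(x^l)$ for all $j\in J$. By (3.1),

$$Q\big(u^l+\gamma_l(t-t_l)^2e^l,\ v^l\big)\le q_0(x)\le Q(u^l,v^l).$$

For $t$ near $t_l$, this forces $t=t_l$. Thus the cost $f=t$ has a local minimum at $(x^l,t_l)$. It has no multiplier because $\dot\chi(t_l)=0$, a contradiction. **Q.E.D.**

All constraints added in the normal extensions above are $C^\infty$. Props. 1, 2, 4, and 5 therefore remain valid if all constraints are required to be $C^k$, for any fixed $1\le k\le\infty$.

Heredity cannot be omitted from Prop. 4(a), by Example 1. Stability cannot be omitted either: the single constraint $x_2^4-x_1^2\le0$ admits multipliers at every feasible point, but is not quasinormal at 0. The assumption $X=\Re^n$ is also needed.

**Example 2:** For arbitrary closed $X$, consider the class of systems all of whose subsystems lie in $\mathcal R$. It is open and hereditary. It is stable, because a subsystem of a normal extension is a normal extension of a subsystem. By Prop. 2, it is the weakest qualification with these three properties. It contains the system with $X=[0,\infty)$, the constraint $x\le0$, and $x^*=0$, which is not quasinormal.

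## 4. QUASINORMALITY AND EXACT PENALTIES OVER A REGULAR SET

Following [BeO02], we say that a system *admits an exact penalty* if every smooth $f$ with a strict local minimum over $C$ at $x^*$ has the following property: for some $\rho>0$, the point $x^*$ is a local minimum of $f+\rho P$ over $X$.

A *regular lifting* of $X$ is a closed set $\tilde X\subset X\times\Re$ that contains $(x^*,0)$, is regular there, and whose tangent cone there projects onto $T_X(x^*)$. It introduces one auxiliary variable without restricting the first order variations of $x$. We regard the constraints $c_j$ as constraints over $\tilde X$, with reference point $(x^*,0)$.

**Proposition 6:** Let $X$ be regular at $x^*$. The following are equivalent:

(i) $x^*$ is quasinormal.

(ii) Every subsystem has an error bound over every regular lifting of $X$.

(iii) Every subsystem admits an exact penalty over every regular lifting of $X$.

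**Proof:** (i) ⇒ (ii). A regular lifting does not change the abnormal vectors, so all the systems in (ii) are quasinormal. It remains to recall why a quasinormal system has an error bound (cf. [MiT11], [YeZ13]).

If it does not, there are points $x^l\to0$ in its abstract set $X$ with $lP(x^l)<\operatorname{dist}(x^l,C)$. Let $y^l$ minimize $P(x)+\|x-x^l\|/l$ over $X$. Then $\|y^l-x^l\|\le lP(x^l)$, so $y^l\notin C$ and $y^l\to0$. Let $\nu^l$ be the violation vector at $y^l$, normalized to unit length. The optimality condition shows that $-\nabla G_{\nu^l}(y^l)$ is within $1/l$ of $N_X(y^l)$. A limit point of $\{\nu^l\}$ is then abnormal and satisfies (1.3) along a subsequence of $\{y^l\}$, a contradiction.

(ii) ⇒ (iii). This follows from the local Lipschitz continuity of $f$.

(iii) ⇒ (i). Suppose that an abnormal $\nu\ne0$, with support $J$, satisfies (1.3). Write $G=G_\nu$, $w=\nabla G(0)$, and $T=T_X(0)$, and let $P_J$ be the violation of the subsystem $J$. Then $-w\in T^*$, and for some $\alpha>0$,

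$$G\le0\ \text{ on }C_J,\qquad G(x^l)\ge\alpha P_J(x^l)>0.\tag{4.1}$$

We construct a regular lifting over which the subsystem $J$ admits no exact penalty.

*Case 1: $w$ is not orthogonal to $T$.* Then $w\notin T^*=N_X(0)$. Let

$$\tilde X=\{(x,s)\in X\times\Re\mid s^2\le G(x)\}.$$

By Theorem 6.14 of [RoW98], $\tilde X$ is regular at the origin, with normal cone

$$\big(T^*+\{-\mu w\mid\mu\ge0\}\big)\times\{0\}=T^*\times\{0\}.$$

Its tangent cone is thus $T\times\Re$, so it is a regular lifting. By (4.1), all feasible points have $s=0$. Hence $f=s+\|x\|^2$ has a strict minimum over the feasible set at the origin. But for every $\rho$, the directional derivative of $f+\rho P_J$ along the tangent $(0,-1)$ is $-1$.

*Case 2: $w$ is orthogonal to $T$.* We amplify $G$ slowly enough to preserve regularity. Recall that a closed set is regular at a point if and only if its tangent cone mapping is inner semicontinuous there, relative to the set ([RoW98], Cor. 6.29). Let $\varepsilon(r)$ be the supremum of

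$$\frac{|G(x)|}{\|x\|}+\|\nabla G(x)-w\|+\operatorname{dist}\big(d,T_X(x)\big)$$

over $x\in X$ with $0<\|x\|\le r$ and unit vectors $d\in T$. Then $\varepsilon(r)\to0$ as $r\to0$. For the first term this follows from $w\perp T$. For the last term it follows from regularity and the compactness of the unit sphere.

Choose $r_i>0$ with $\varepsilon(r_i)\le i^{-2}$ and $r_{i+1}\le r_i/10$. Interpolating the values $\omega(r_i)=i$ monotonically in the variable $\log r$, we obtain a smooth positive function $\omega$ on $(0,\infty)$ with $r|\dot\omega(r)|\le1$ and

$$\omega(r)\to\infty,\qquad \omega(r)\varepsilon(r)\to0\qquad\text{as }r\to0.$$

Put $\psi(x)=\omega(\|x\|)G(x)$ for $x\neq0$, and $\psi(0)=0$. Let $\tilde X$ be the graph of $\psi$ over $X$. Since $\psi(x)=o(\|x\|)$ on $X$, this set is closed, and its tangent cone at the origin is $T\times\{0\}$.

Let $d\in T$ be a unit vector, and let $x\in X$ have small norm $r>0$. Choose $e\in T_X(x)$ with $\|e-d\|\le\varepsilon(r)$. Then $(e,\nabla\psi(x)'e)$ is tangent to $\tilde X$ at $(x,\psi(x))$. Using $w'd=0$, we obtain

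$$|\nabla\psi(x)'e|\le\omega(r)\varepsilon(r)\big(\|e\|+\|w\|\big)+\varepsilon(r)\|e\|.$$

These tangents converge to $(d,0)$ as $x\to0$. Hence $\tilde X$ is a regular lifting.

Finally, choose a smooth function $\eta$ with $\eta(0)=0$, $\eta>0$ elsewhere, and $\eta(x^l)\le G(x^l)$ for all $l$. A sum of bump functions on annuli, with sufficiently small positive coefficients, has these properties. By (4.1), feasible points have $s\le0$. Thus $f(x,s)=\eta(x)-s$ has a strict minimum over the feasible set at the origin. The points $(x^l,\psi(x^l))\in\tilde X$ converge to the origin, and at these points

$$f+\rho P_J\le\big(1+\rho/\alpha-\omega(\|x^l\|)\big)G(x^l).$$

For every $\rho$, the right-hand side is eventually negative. **Q.E.D.**

By the definitions, $x^*$ is pseudonormal exactly when it is quasinormal for each single constraint $G_\nu\le0$ with $\nu$ admissible. Prop. 6 therefore also characterizes pseudonormality for regular $X$: it holds if and only if each such constraint admits an exact penalty over every regular lifting.

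## 5. THE WEAKEST STABLE CONSTRAINT QUALIFICATION

A normal extension of a normal extension is again normal. The weakest stable qualification is therefore the class $\mathcal W$ of systems all of whose normal extensions admit Lagrange multipliers. By Props. 1 and 2, it lies between $\mathcal R$ and quasiregularity.

Call a system *polynomial* if $X=\Re^n$, $x^*=0$, and the constraints are polynomials with rational coefficients. For such systems, membership in $\mathcal R$, quasinormality, and quasiregularity are first order sentences over the reals. They are thus decidable by Tarski's theorem. We show that membership in $\mathcal W$ is not.

We use the following result of Čadek, Krčál, Matoušek, Vokřínek, and Wagner ([CKM14], Theorem 1.1). Franek and Krčál [FrK15] used it in a related way for robust solvability of equations.

**Lemma 4:** No algorithm decides, given finite simplicial complexes $A\subset W$ and a simplicial map from $A$ to a fixed triangulated 2-sphere, whether the map extends continuously to $W$.

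**Proposition 7:** No algorithm decides whether a polynomial system belongs to $\mathcal W$.

**Proof:** Take an instance of the problem in Lemma 4. Realize $W$ in $[-1,1]^m$ with rational vertices, and identify the sphere piecewise linearly with the boundary of $B=[-1,1]^3$. After subdivision, we may assume that the map is affine on simplices, with rational coefficients, and that $A$ contains every simplex of $W$ whose vertices lie in $A$. Send the remaining vertices to 0 and extend affinely. This gives a map $F:W\to B$ with $F^{-1}(\partial B)=A$. We construct a polynomial system that lies in $\mathcal W$ if and only if $F|_A$ has no continuous extension $W\to\partial B$.

*The system.* With $x=(t,u,y)\in\Re\times\Re^3\times\Re^m$, let

$$Z=\big\{(t,u,t^2w)\ \big|\ t\ge0,\ w\in W,\text{ and either }\|u\|_\infty\ge t^3\text{ or }u=t^3F(w)\big\}.$$

On a simplex $\{w\mid Mw\le b\}$ where $F(w)=Lw+a$, the conditions on $w$ and $F$ read $My\le t^2b$ and $u=tLy+t^3a$. We can thus compute rational polynomials $p_{ij}$ with $Z=\bigcup_i\bigcap_j\{x\mid p_{ij}(x)\ge0\}$. Introduce variables $z_{ij}$ and the constraints

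$$t\ge0,\qquad -t^2\le y_k\le t^2,\qquad 0\le z_{ij}\le\|x\|^2,$$

$$z_{ij}^2=\|x\|^8p_{ij}(x)^2,\qquad \Big(\prod_i\sum_j\big(z_{ij}-\|x\|^4p_{ij}(x)\big)\Big)^2=0.$$

Near the origin, the feasible set $C$ is the graph over $Z$ of the continuous map $\zeta$ with components $\|x\|^4|p_{ij}(x)|$. The equalities have zero gradients at the origin, so $V(0)$ is given by $t\ge0$, $y=0$, $z=0$.

*Suppose that $F|_A$ has an extension $\Phi:W\to\partial B$.* For small $\epsilon>0$, the map

$$F-\epsilon\Phi=(1-\epsilon)F+\epsilon(F-\Phi)$$

takes values in the interior of $B$. This is clear where $\|F-\Phi\|_\infty<1$. The rest of $W$ is compact and disjoint from $A$, so there $\|F\|_\infty$ is bounded away from 1. Moreover, $F-\epsilon\Phi$ differs from $F$ everywhere. By approximation, some compactly supported smooth $\psi:\Re^m\to\Re^3$ has the same two properties on $W$.

Add the equations $h=0$, where

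$$h=u-t^3\psi(y/t^2)\ \text{ for }t>0,\qquad h=u\ \text{ for }t\le0.$$

The first derivatives of $t^3\psi(y/t^2)$ are $O(t)$ as $t\downarrow0$, uniformly in $y$. Hence $h$ is smooth, and its gradients at the origin are those of $u$. The extension is therefore normal.

A feasible point with $t>0$ would have $\|u\|_\infty<t^3$, and hence $\psi(w)=F(w)$, which is impossible. A feasible point with $t=0$ is the origin. So the origin is isolated, while the linearized cone contains the positive $t$-axis. The cost $f=-t$ has no multiplier, and the system is not in $\mathcal W$.

*Suppose that $F|_A$ has no extension.* Consider any normal extension, with new variables $s\in\Re^q$, new equations $h=0$, and new active inequalities $g\le0$. It suffices to prove that it is quasiregular.

Let $\Lambda$ be the subspace $\{y=0,\ z=0\}$. The old gradients include both signs of each $y$ and $z$ coordinate vector. Normality therefore implies that the constraints $t\ge0$, $g\le0$, $h=0$, restricted to $\Lambda$, satisfy the Mangasarian-Fromovitz condition. In particular, the restriction of $Dh(0)$ to $\Lambda$ is surjective. Also, the linearized cone is the closure of the set of positive multiples of the vectors

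$$d=(1,d_u,0,0,d_s),\qquad Dh(0)d=0,\qquad Dg(0)d<0,$$

written in the coordinates $(t,u,y,z,s)$. We show that each such $d$ is a tangent of the feasible set.

Append linear equations to $h$ so that $Dh(0)|_\Lambda$ remains surjective and has kernel spanned by $d$. The derivative of $h$ with respect to $(u,s)$ is then invertible. Near the origin, $h=0$ is thus equivalent to $(u,s)=(\alpha,\beta)(t,y,z)$, with $\alpha$ and $\beta$ smooth. For small $t>0$, define

$$H(u,w)=u-\alpha\big(t,\ t^2w,\ \zeta(t,u,t^2w)\big).$$

Uniformly for $w\in W$ and $u=O(t)$, we have

$$H(u,w)=u-td_u+o(t),\tag{5.1}$$

and the corresponding value of $\beta$ is $td_s+o(t)$. Consequently, a zero of $H$ with $u=O(t)$ and $(t,u,t^2w)\in Z$ yields a point $td+o(t)$ of $C\times\Re^q$ that satisfies $h=0$. This point also satisfies the new inequalities. It remains to find such a zero for each small $t$.

If $d_u\ne0$, fix any $w\in W$. All $u$ with $\|u-td_u\|_\infty\le t\|d_u\|_\infty/2$ give points of $Z$. By (5.1) and Brouwer's theorem, $H(\cdot,w)$ has a zero in this cube.

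If $d_u=0$, suppose that there is no such zero with $\|u\|_\infty\le t$. Then

$$w\mapsto H\big(\theta F(w),w\big),\qquad t^3\le\theta\le t,$$

is a homotopy of maps $A\to\Re^3\setminus\{0\}$. At $\theta=t$, the map is homotopic to $F|_A$ by (5.1). At $\theta=t^3$, the same formula defines a nonvanishing map on all of $W$. By the homotopy extension property and radial projection, $F|_A$ extends to a map $W\to\partial B$, a contradiction. **Q.E.D.**

It follows that every stable qualification that is decidable on polynomial systems can be strictly weakened to another one with the same two properties. Indeed, it must omit some polynomial system of $\mathcal W$, and we may add that system together with all its normal extensions. Polynomial normal extensions can be recognized by comparing polynomials and solving linear programs. Thus there is no weakest decidable stable qualification. If heredity is also required, Prop. 4 shows that the weakest qualification coincides on polynomial systems with quasinormality.
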